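# A Ceiling Instead of a Floor: Sharp Approximation Ratios for Stationary Points in Stochastic Subset Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted sampling without replacement turns the choice of a best $k$-subset into a smooth problem over the weights. Stochastic Mirror Descent is known to approach stationarity on this problem when the weights are bounded from below. We ask how good a stationary point is for a monotone submodular reward, and show that the answer is governed by an *upper* bound on the weights. With only a lower bound, a local optimum can be worth an $O(1/k)$ fraction of the best subset. Under the ceiling $1/(k-1+\sigma)$, as $k\to\infty$, the worst ratio of a stationary point is $k^{\sigma-1+o(1)}$ for $0<\sigma<1$, and tends to $\lfloor\sigma\rfloor/(2\lfloor\sigma\rfloor+1)$ for $\sigma\ge1$. It thus climbs the staircase $0,\frac13,\frac25,\frac37,\dots$, with the first step exactly at the ceiling $1/k$. A slightly lower ceiling gives $1/2-o(1)$, which is optimal among methods that evaluate polynomially many $k$-subsets. A mirror step with two evaluations per iteration attains these guarantees.

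## 1 Introduction

This paper concerns the *Subset Selection Problem*

$$\mathrm{OPT}:=\max_{C\subseteq[n],\ |C|=k}F(C),\tag{P}$$

where $F$ is a black box that is evaluated only on sets of size $k$.

Greenstein et al. (2025), working with the loss $\ell=-F$, replace the subset by a random one. Its law $\psi_w$ is obtained by drawing $k$ items without replacement with weights $w$ and forgetting their order. To control their gradient estimator, they put a floor $c>0$ under the weights and solve

$$\max\Big\{f(w):=\mathbb E_{C\sim\psi_w}[F(C)]\ :\ \textstyle\sum_iw_i=1,\ w_i\ge c\Big\}.\tag{$P_k^c$}$$

They prove that the optimal value of $(P_k^c)$ is close to OPT for small $c$, and that Stochastic Mirror Descent approaches stationarity. Neither statement bounds the value of a stationary point. We therefore ask: *which constraint on the weights makes the stationary points good?* We answer this for monotone submodular $F$.

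The floor does not suffice, but a ceiling does. For a *slack* $0<\sigma\le k$, let $m:=k-1+\sigma\le n$ and require $w_i\le1/m$. Since $\psi_w$ is unchanged when $w$ is rescaled, we use the variable $x=mw$:

$$\max_{x\in\mathcal X}f(x),\qquad\mathcal X:=\Big\{x\in[0,1]^n:\ \textstyle\sum_ix_i=m\Big\}.\tag{$P_{k,\sigma}$}$$

**Remark 1.1** (no floor is needed). Every $x\in\mathcal X$ has at least $k$ positive entries, so $f$ is defined on all of $\mathcal X$. For $\sigma=1$, the set $\mathcal X$ is the hypersimplex and $f(\mathbf 1_C)=F(C)$. The ceiling $1/k$ is the lowest one under which every $k$-subset can be selected surely.

**Contribution.**

- We show that $(P_k^c)$ has local optima of ratio at most $4/k$ (Theorem 6.1).
- We determine the asymptotic worst ratio of a stationary point of $(P_{k,\sigma})$ for every fixed $\sigma$, and for $\sigma\to\infty$ with $\sigma=o(k)$ (Theorem 6.3). The ratio is $1/3$ at the ceiling $1/k$, and polynomially small for every fixed $\sigma<1$.
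- The guarantees extend to approximately stationary points (Theorem 6.2). They therefore hold for a mirror method whose gradient estimator needs no sum over $k!$ orderings (Theorem 7.1).

**Related Work.** The closest result is that of Hassani et al. (2017): stationary points of a monotone DR-submodular function on a convex set are $1/2$-approximate. This covers independent Bernoulli sampling, the second formulation of Greenstein et al. (2025). Zhang et al. (2026) obtain the same constant for sampling with replacement. Both relaxations evaluate sets whose size differs from $k$. Their analyses do not apply to $f$, which is scale invariant and hence not monotone unless it is constant. Inclusions under $\psi_w$ need not be negatively correlated either (Alexander, 1989).

For sampling without replacement, also called the Plackett–Luce or Gumbel top-$k$ model, the literature provides gradient estimators (Kool et al., 2020; Gadetsky et al., 2020; Oosterhuis, 2021) and convergence to stationarity (Greenstein et al., 2025; Gong et al., 2026). We know of no earlier constant-factor guarantee for its stationary points under general monotone submodular rewards.

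Among discrete methods, greedy attains $1-1/e$ using smaller sets, and swap local search attains $k/(2k-1)$ (Nemhauser et al., 1978). Pedramfar and Aggarwal (2027, Theorem 8.3) prove that exceeding $1/2$ by a constant takes exponentially many queries when only sets of the prescribed size may be evaluated. Our results show that stationarity of the sampling weights alone reaches this limit.

The exponential-clock description of $\psi_w$ is classical (Gordon, 1983). Our gradient formula is an instance of the perturbation formula for Poisson processes (Last and Penrose, 2017, Chapter 19). The convergence proof uses the Moreau envelope argument of Davis and Drusvyatskiy (2019).

## 2 Preliminaries

We write $x(A)=\sum_{i\in A}x_i$, $A+j=A\cup\{j\}$, $A-j=A\setminus\{j\}$ and $F(j\mid A)=F(A+j)-F(A)$. Throughout, $k\ge2$ and $F(\emptyset)=0$.

**Definition 2.1** (monotone submodularity). $F$ is monotone submodular if $F(j\mid A)\ge F(j\mid B)\ge0$ whenever $A\subseteq B$.

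We assume this from now on. Weighted coverage functions are examples. Such an $F$ is subadditive and satisfies

$$F(B)\le F(A)+\sum_{j\in B}F(j\mid A),\qquad\sum_{i\in A\cap B}F(i\mid A-i)\le F(A)-F(A\setminus B).\tag{2.1}$$

**Definition 2.2** (stationarity). The gap at $x\in\mathcal X$ is $G(x)=\max_{z\in\mathcal X}\langle\nabla f(x),z-x\rangle$. The point $x$ is stationary if $G(x)=0$.

**Definition 2.3** (stationary ratio). $\alpha_k(\sigma)$ is the infimum of $f(x)/\mathrm{OPT}$ over all $n$, all nonzero monotone submodular $F$, and all stationary points $x$ of $(P_{k,\sigma})$.

We use two standard inequalities.

- *Harris:* a coordinatewise increasing function and a coordinatewise decreasing function of independent real variables are nonpositively correlated.
- *Chernoff:* if $Y$ is a sum of independent $[0,b]$-valued variables and has mean $\mu$, then $\mathbb P(|Y-\mu|\ge\varepsilon\mu)\le2e^{-\varepsilon^2\mu/(3b)}$ for $0<\varepsilon\le1$. In the upper tail, $\mu$ may be any upper bound on the mean.

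Set $\lambda=\ln k$. Asymptotic notation refers to $k\to\infty$ with $\sigma\ge\sigma_0$ for a fixed $\sigma_0>0$. It is uniform in $n$, $F$ and $x$.

## 3 Algorithm

Algorithm 1 takes the Euclidean mirror step of Greenstein et al. (2025), with a different feasible set and a different estimator. Each iteration asks what would happen if one item replaced the last item drawn.

> **Algorithm 1: Capped Subset Learner**
>
> **Input:** $\sigma\ge1$, $x^1\in\mathcal X$, step size $\gamma$, horizon $N$.
>
> For $s=1,\dots,N$:
> 1. Draw independent exponential times with rates $x^s_1,\dots,x^s_n$.
> 2. Let $C$ be the $k$ earliest items, $I$ the last of them, and $T$ its time.
> 3. Draw $j$ uniformly from $[n]$. Set $\hat g=nT\,(F(C-I+j)-F(C))\,e_j$ if $j\notin C$, and $\hat g=0$ otherwise.
> 4. Let $x^{s+1}$ be the Euclidean projection of $x^s+\gamma\hat g$ onto $\mathcal X$.
>
> **Return** $x^R$, with $R$ uniform on $\{1,\dots,N\}$.

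**Theorem 3.1** (guarantees, informal). *From any starting point, after polynomially many iterations and up to a small additive error, the output of Algorithm 1 has expected value at least $(1/3-o(1))\mathrm{OPT}$ for $\sigma=1$, and at least $(1/2-o(1))\mathrm{OPT}$ for $\sigma=k^{2/3}$.*

The full statement is in Section 7.

## 4 The Probability Distribution over Subsets

Give each item $j$ an independent Poisson clock of rate $x_j$. Let $A_t$ be the set of items that have rung by time $t$, and let $T$ be the first time at which this set has size $k$. Then $C=A_T$ has law $\psi_x$. Let $I$ be the item that rings at time $T$, and let $S=C-I$. Define

$$r(A)=x([n]\setminus A),\qquad r_*=\min_{|A|=k-1}r(A)\ge\sigma,\qquad\tau=\mathbb ET.$$

Given the order of the first rings, the waiting times between them are independent exponentials, with rate $r(A)$ in state $A$. The following lemmas are proved in Appendix A.

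**Lemma 4.1** (the last item). *Let $u_t(y)=y/(e^{yt}-1)$. For $j\notin S$ and $i\in C$,*

$$\mathbb P(I=j\mid S,T)=\frac{x_j}{r(S)},\qquad\mathbb P(I=i\mid C,T)=\frac{u_T(x_i)}{\sum_{l\in C}u_T(x_l)}.$$

*For $0<y\le1$, we have $-t\le\partial_y\ln u_t(y)\le0$ and $-(1+1/t)\le\partial_t\ln u_t(y)\le0$.*

**Lemma 4.2** (the stopping time). *We have $1/2\le k/m\le\tau\le\ln(k/r_*)+O(1)$ and $\operatorname{Var}T\le\tau/r_*$. For $v>0$,*

$$\mathbb P(|T-\tau|\ge v)\le2\exp\Big(-\frac{r_*v^2}{4(\tau+v)}\Big).$$

**Lemma 4.3** (restarting the clocks). *Write $f=f(x)$. The function $\Phi(t)=\mathbb EF(A_t)$ is nondecreasing and concave, and:*

1. *$\Phi(t)\,\mathbb P(T>t)\le f$.*
2. *$\mathbb E[F(C);T>t]\le\mathbb P(T>t)(\Phi(t)+f)$.*
3. *If $\omega:=(r_*\tau)^{-1/2}\le1/4$, then $\mathbb E[TF(C)]\le(1+5\omega)\tau f$.*

## 5 The Unbiased Stochastic Gradient

We regard $f$ as a function on all $x\ge0$ with at least $k$ positive entries. There it is rational with nonvanishing denominators, and homogeneous of degree zero. Hence $g:=\nabla f(x)$ satisfies $\langle g,x\rangle=0$. The results of this section are proved in Appendix B.

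**Lemma 5.1** (gradient formula). *For any set function $F$,*

$$g_j=\mathbb E\big[T\,\mathbf 1_{j\notin S}\,(F(S+j)-F(C))\big].\tag{5.1}$$

*In particular, $\hat g$ is unbiased. Suppose that $\sigma\ge1$ and $0\le F\le1$ on $k$-subsets, and let $V=(2+\lambda)^2$. Then on $\mathcal X$,*

$$\|g\|^2\le nV,\qquad\mathbb E\|\hat g\|^2\le n^2V,\qquad\|\nabla^2f\|\le2nV.$$

Formula (5.1) compares the marginal value of an item with that of the item it displaces. The key quantity is therefore the *displacement cost*

$$\Lambda:=\mathbb E\,\Gamma,\qquad\Gamma:=T\,F(I\mid S).$$

**Lemma 5.2** (displacement cost). *Let $x\in\mathcal X$ and $G=G(x)$.*

1. *$\tau\,\mathrm{OPT}\le\mathbb E[TF(C)]+\max\{k,m\}\Lambda+2G$.*
2. *If $a_j=x_jb_j$ for all $j$, then $\langle g,a\rangle=\mathbb E\big[\Gamma\,\big(r(S)b_I-a([n]\setminus S)\big)\big]$.*
3. *If $0\le y\le x$ and $m\max_jy_j\le\sum_jy_j$, then $-\langle g,x-y\rangle\le G$.*
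4. *If an event $\mathcal E$ is determined by $(S,T)$, then $\mathbb E[\Gamma;\mathcal E]=O\big(k\tau f\sqrt{\mathbb P(\mathcal E)}\big)$.*

## 6 Relations Between Stationary Points and the Optimal Subset

By Lemma 5.2, a stationary point is good when $\Lambda=O(\tau f/k)$. Without a ceiling, the most valuable selected item can nearly always be drawn last. A newcomer then displaces that item. All proofs for this section are in Appendix C.

**Theorem 6.1** (the floor is not enough). *For every $k\ge2$ there is a weighted coverage function such that, for all sufficiently small $c>0$, $(P_k^c)$ has a local maximizer $w$ with $f(w)\le4\,\mathrm{OPT}/k$.*

Under a ceiling we bound $\Lambda$ in two regimes. They are distinguished by $r_*$, the total weight outside the $k-1$ heaviest items.

**Lemma 6.1** (spread weights). *If $r_*\ge\lambda^3$, then*

$$k\Lambda\le\big(1+O(\lambda/\sqrt{r_*})\big)\tau f+O(k)\,G.$$

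**Lemma 6.2** (concentrated weights). *If $r_*<\lambda^3$, then $\tau\sim\lambda$ and:*

1. *For fixed $\sigma\in(0,1)$, $\;k\Lambda\le k^{1-\sigma+o(1)}f+O(k\lambda^{3/2})\,G$.*
2. *For a fixed integer $J\ge1$ and any $\sigma\ge J$, $\;k\Lambda\le(1+1/J+o(1))\tau f+O(k\lambda^{3/2})\,G$.*

**Theorem 6.2** (approximation guarantee). *For all sufficiently large $k$, every $x\in\mathcal X$ satisfies*

$$\mathrm{OPT}\le\kappa f(x)+(k\ln k)\,G(x),$$

*where*

$$\kappa=\begin{cases}k^{1-\sigma+o(1)},&\sigma\in(0,1)\text{ fixed},\\ 2+1/J+o(1),&J\le\sigma=o(k),\ J\ge1\text{ a fixed integer},\\ 2+O(k^{-1/3}\ln k),&\sigma=k^{2/3}.\end{cases}$$

Matching examples give the main result.

**Theorem 6.3** (the staircase).

1. *For fixed $\sigma\in(0,1)$, $\;\alpha_k(\sigma)=k^{\sigma-1+o(1)}$.*
2. *For fixed $\sigma\ge1$,*
$$\lim_{k\to\infty}\alpha_k(\sigma)=\frac{\lfloor\sigma\rfloor}{2\lfloor\sigma\rfloor+1}.$$
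3. *For all $0<\sigma\le k$, $\;\alpha_k(\sigma)\le k/(2k-1)$. If $\sigma\to\infty$ and $\sigma=o(k)$, then $\alpha_k(\sigma)\to1/2$.*

*The upper bounds hold already for weighted coverage functions.*

**Remark 6.1** (why the integer part appears). Let $J=\lfloor\sigma\rfloor$. The extremal point has $k-1+J$ items near the ceiling, and many interchangeable light items of total weight just below one. A light item has value only if no other has been drawn. On that rare event, exactly $J$ heavy items compete for the last slot. Stationarity then allows the light items to add a $1/J$ fraction to the displacement cost.

**Remark 6.2** (small $k$). For $\sigma=1$, the mean of $T$ given the order of the draws lies in $[1,1+\lambda]$. Lemma 5.2(1) then gives $\alpha_k(1)\ge1/((k+1)(1+\lambda))$. With Theorem 6.3, this shows that $\inf_{k\ge2}\alpha_k(1)>0$.

## 7 Convergence Results

The next theorem is proved in Appendix D.

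**Theorem 7.1** (rate result). *Let $0\le F\le1$ on $k$-subsets, and let $k$, $\sigma\ge1$ and $\kappa$ be as in Theorem 6.2. With $\gamma=1/(V\sqrt{2n^3N})$, Algorithm 1 evaluates at most $2N$ sets, all of size $k$, and*

$$\mathbb Ef(x^R)\ge\frac{\mathrm{OPT}}{\kappa}-O\Big(k^{3/2}(\ln k)^2\,(n^3/N)^{1/4}\Big).$$

No rounding is required, since a subset sampled from $\psi_{x^R}$ has expected reward $f(x^R)$. We have not optimized the rate.

## 8 Conclusions

For monotone submodular rewards, the ceiling on the weights determines how bad a stationary point of sampling without replacement can be. The ceiling $1/k$ keeps every subset available and secures the ratio $1/3-o(1)$. A slightly lower ceiling reaches the limit $1/2$ of the query model.

The sharp constants are asymptotic in $k$. The extremal points for $\sigma\ge1$ have zero gradient, but we do not claim that they are local maxima. Whether local maxima satisfy a better bound at the ceiling $1/k$ remains open.

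## A Proofs of Section 4

**Proof of Lemma 4.1.** The joint density of $(C,I,T)$ at $(C,i,t)$ is

$$x_i\,e^{-mt}\prod_{l\in C-i}(e^{x_lt}-1)=u_t(x_i)\,e^{-mt}\prod_{l\in C}(e^{x_lt}-1).$$

The two forms give the two conditional laws. The derivative bounds follow from $1\le z/(1-e^{-z})\le1+z$ for $z>0$. ∎

**Proof of Lemma 4.2.** For $|A|<k$ we have $\max\{r_*,k-1-|A|\}\le r(A)\le m<2k$. Hence

$$\frac km\le\tau\le\sum_{b=0}^{k-1}\frac1{\max\{r_*,b\}}\le\ln\frac k{r_*}+O(1).$$

Let $h(A)$ be the expected time needed to reach size $k$ from $A$, and let $d_j=h(A)-h(A+j)$. Run the processes from $A$ and from $A+j$ with the same clocks. When the second stops, the first needs at most one more item. Thus $0\le d_j\le1/r_*$. Conditioning on the next ring gives $\sum_{j\notin A}x_jd_j=1$.

Consequently $t+h(A_t)$, stopped at $T$, is a martingale that starts at $\tau$ and ends at $T$. Its predictable quadratic variation grows at rate $\sum_jx_jd_j^2\le1/r_*$. This proves the variance bound.

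For $|\theta|\le r_*$ we have $\sum_jx_j(e^{-\theta d_j}-1)\le-\theta+\theta^2/r_*$. So $\exp\big(\theta h(A_t)+(\theta-\theta^2/r_*)t\big)$, stopped at $T$, is a supermartingale, and

$$\mathbb Ee^{(\theta-\theta^2/r_*)T}\le e^{\theta\tau}.$$

Markov's inequality with $\theta=\pm r_*v/(2(\tau+v))$ gives the two tails. ∎

**Proof of Lemma 4.3.** The derivative $\Phi'(t)=\mathbb E\sum_jx_jF(j\mid A_t)$ is nonnegative and nonincreasing.

1. If $T>t$, then $A_t\subseteq C$. Otherwise, $A_t$ is covered by $C$ and the set of items that ring in $(T,T+t]$. The latter set is independent of the past and distributed as $A_t$. Subadditivity gives $\Phi(t)\le f+\mathbb P(T\le t)\Phi(t)$.

2. If $T>t$, then $C\subseteq A_t\cup C'$, where $C'$ consists of the first $k$ distinct items to ring after $t$. The set $C'$ has law $\psi_x$ and is independent of $A_t$. Moreover, $\mathbb E[F(A_t);T>t]\le\Phi(t)\mathbb P(T>t)$ by Harris.

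3. Chebyshev's inequality gives $\mathbb P(T\le\tau/2)\le1/4$, so $\Phi(\tau/2)\le4f/3$. By concavity, $\Phi(t)+f\le4ft/\tau$ for $t\ge\tau$. Part 2 now yields
$$\mathbb E[TF(C)]\le\tau f+4f\int_\tau^\infty\frac t\tau\,\mathbb P(T>t)\,dt\le\tau f+4\tau f\Big(\omega+\frac{\omega^2}2\Big)\le(1+5\omega)\tau f.\qquad∎$$

## B Proofs of Section 5

**Proof of Lemma 5.1.** Increase $x_j$ by $\epsilon$ by giving $j$ an extra clock of rate $\epsilon$. The sample changes only if $j\notin C$ and the extra clock rings before $T$. It then becomes $S+j$. Hence

$$f(x+\epsilon e_j)-f(x)=\mathbb E\big[(1-e^{-\epsilon T})\mathbf 1_{j\notin C}(F(S+j)-F(C))\big].$$

Divide by $\epsilon$ and let $\epsilon\downarrow0$. Since $S+I=C$, this is (5.1).

Now add two extra clocks, for items $i$ and $j$, possibly equal. The second difference of the reward vanishes unless both ring before $T$, and its absolute value is at most 2. Thus $|\partial_i\partial_jf|\le2\mathbb ET^2$. For $\sigma\ge1$ we have $r(A)\ge k-|A|$, so $\tau\le1+\lambda$ and $\mathbb ET^2\le\tau^2+\tau\le V$. The three bounds follow. ∎

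**Proof of Lemma 5.2.** Since $\langle g,x\rangle=0$, we have $\langle g,z\rangle\le G$ for all $z\in\mathcal X$.

1. Let $C^*$ be optimal and let $q=\max\{1,k/m\}\le2$. Choose $z\in\mathcal X$ with $qz\ge\mathbf 1_{C^*}$. By (5.1), $g_j\ge\mathbb E[TF(j\mid S)]-\Lambda$. Therefore, using (2.1),
$$qG\ge\mathbb E\Big[T\sum_{j\in C^*}F(j\mid S)\Big]-qm\Lambda\ge\mathbb E[T(\mathrm{OPT}-F(C))]-\max\{k,m\}\Lambda.$$

2. Sum (5.1) against $a$. By Lemma 4.1, $\sum_{j\notin S}x_jb_jF(j\mid S)=r(S)\,\mathbb E[b_IF(I\mid S)\mid S,T]$.

3. The vector $y$ is a point of $\mathcal X$ multiplied by a number in $[0,1]$. Hence $-\langle g,x-y\rangle=\langle g,y\rangle\le G$.

4. Considering only the first draw gives $\sum_jx_jF(\{j\})\le mf$. So $\mathbb E[F(I\mid S)\mid S,T]\le mf/\sigma$. Apply Cauchy–Schwarz and $\mathbb ET^2=O(\tau^2)$. ∎

## C Proofs of Section 6

### C.1 Proof of Theorem 6.1

Take disjoint sets $B$, $Q$, $Z$ of sizes $k-1$, $k$, $n_0+1$, with $n_0\ge k^2$. Let

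$$F(A)=\frac{|A\cap B|}k+\frac{|A\cap Q|}2+\mathbf 1\{A\cap Z\ne\emptyset\}.$$

Fix $z\in Z$ and put $C_0=B+z$. Then $F(C_0)<2$ and $\mathrm{OPT}\ge k/2$.

For a probability vector $u$ with support exactly $C_0$, set $p=\mathbb E[T;I\in B]>0$ and $q=\mathbb E[T;I=z]$. By (5.1),

$$g_j=0\ \ (j\in C_0),\qquad g_j=-\frac pk\ \ (j\in Z-z),\qquad g_j=\Big(\frac12-\frac1k\Big)p-\frac q2\ \ (j\in Q).$$

Let $h(u)=-\sum_jg_j=(n_0/k-k/2+1)p+kq/2$. Then

$$h\ge\frac{n_0p}{2k},\qquad h\ge p+q=\tau\ge\frac1{\min_{i\in C_0}u_i}\ge k.$$

Hence $U=\{u:h(u)\le n_0/(4k)\}$ is compact, and $p\le1/2<q$ on $U$. All partial derivatives outside $C_0$ are therefore uniformly negative on $U$.

If $u_z\to0$ while the weights in $B$ stay equal, then $p\to0$. Fix $u^0$ with $p\le1/8$, and take $n_0$ so large that $h(u^0)<n_0/(4k)$.

Define $w(u)=(1-(n-k)c)\,u+c\mathbf 1_{[n]\setminus C_0}$, which is feasible for all $u\in U$ when $c$ is small. Uniformly on $U$,

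$$f(w(u))=F(C_0)-c\,h(u)+O(c^2)\qquad(c\to0).$$

For small $c$, the maximum over $U$ is thus attained at a relatively interior point $u^*$. Every feasible $w$ near $w(u^*)$ is obtained from some $w(u)$, $u\in U$, by moving mass out of $C_0$. By continuity of the gradient, this move decreases $f$. So $w(u^*)$ is a local maximizer, and its value is below 2. ∎

### C.2 Proof of Lemma 6.1

Items of weight zero contribute to none of the sums below. Put

$$\varepsilon=10\lambda/\sqrt{r_*}=o(1),\qquad t_\pm=\tau\pm\varepsilon,\qquad a_j=e^{x_jt_+}-1=x_j/u_{t_+}(x_j).$$

By Lemma 4.2, $t_-\ge1/4$, $e^{t_+}=O(k/r_*)$, and $\mathbb P(|T-\tau|\ge\varepsilon)=O(k^{-12})$.

Consider three sums of independent variables:

$$Y_1=\sum_{j\notin A_{t_+}}a_j,\qquad Y_2=\sum_{j\notin A_{t_-}}x_j,\qquad Y_3=\sum_{j\in A_{t_-}}u_{t_-}(x_j).$$

Their summands are bounded by $O(k/r_*)$, $1$ and $4$, respectively. Their means satisfy

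$$\mathbb EY_1=\mathbb E|A_{t_+}|\ge k\,\mathbb P(T\le t_+),\qquad\mathbb EY_3=\mathbb EY_2\ge r_*\mathbb P(T>t_-).$$

By Chernoff, each is within a factor $1\pm\varepsilon$ of its mean, except with probability $e^{-\Omega(\lambda^2)}$. When $|T-\tau|<\varepsilon$ we have $A_{t_-}\subseteq S\subseteq A_{t_+}$. Hence the event

$$\mathcal E=\Big\{|T-\tau|<\varepsilon,\quad a([n]\setminus S)\ge(1-2\varepsilon)k,\quad r(S)\le(1+3\varepsilon)\sum_{l\in S}u_{t_-}(x_l)\Big\}$$

has probability $1-O(k^{-12})$. It is determined by $(S,T)$.

By Lemma 5.2(2),

$$(1-2\varepsilon)k\Lambda+\langle g,a\rangle=\mathbb E\Big[\Gamma\Big((1-2\varepsilon)k-a([n]\setminus S)+\frac{r(S)}{u_{t_+}(x_I)}\Big)\Big].\tag{C.1}$$

The factor multiplying $\Gamma$ is always bounded above by $O(k^2)$. By Lemma 5.2(4), the complement of $\mathcal E$ contributes at most $O(k^{-3})\tau f$.

On $\mathcal E$, Lemma 4.1 bounds the factor by $(1+O(\varepsilon))\sum_{l\in C}u_T(x_l)/u_T(x_I)$. Conditioning on $(C,T)$, and then using (2.1) and Lemma 4.3(3), we get

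$$\mathbb E\Big[\Gamma\,\frac{\sum_{l\in C}u_T(x_l)}{u_T(x_I)}\Big]=\mathbb E\Big[T\sum_{i\in C}F(i\mid C-i)\Big]\le\mathbb E[TF(C)]\le(1+O(\varepsilon))\tau f.$$

So the right side of (C.1) is at most $(1+O(\varepsilon))\tau f$.

It remains to bound $-\langle g,a\rangle$. The function $\chi(z)=z-(e^{zt_+}-1)/(t_+e^{t_+})$ is increasing and concave on $[0,1]$, with $\chi(0)=0$. Thus $y_j=\chi(x_j)$ satisfies $\chi(1)x_j\le y_j\le\min\{x_j,\chi(1)\}$. Lemma 5.2(3) applies and gives $-\langle g,a\rangle\le t_+e^{t_+}G=O(k)G$. ∎

### C.3 Proof of Lemma 6.2

Set

$$\delta=\lambda^{-3/2},\qquad t_0=\lambda-5\ln\lambda,\qquad t_1=\lambda+\lambda^{3/4},\qquad t_2=\lambda^{5/4}.$$

Call the items of $H=\{i:x_i\ge1-\delta\}$ heavy and those of $L=[n]\setminus H$ light. Define

$$M=|H\setminus S|,\qquad Y=x(L\setminus A_{t_0}),\qquad\eta=\mathbb EY,\qquad f_L=\mathbb EF(A_{t_0}\cap L).$$

**Step 1: the time scale.** Let $K$ consist of the $k-1$ heaviest items. Then $r(K)=r_*$ and $\sum_{i\in K}(1-x_i)=r_*-\sigma$. So $|K\cap L|\le r_*/\delta$, which gives

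$$x(L)\le\lambda^5,\qquad|H|\ge k-\lambda^5.$$

The event $|A_{t_0}|\ge k-1$ requires $|K\setminus A_{t_0}|\le|A_{t_0}\setminus K|$. The left side has mean at least $\lambda^5/2$, and the right side has mean at most $\lambda^4$. By Chernoff and Lemma 4.2,

$$\mathbb P(|A_{t_0}|\ge k-1)\le e^{-\Omega(\lambda^5)},\quad\mathbb P(T>t_1)\le e^{-\Omega(\sqrt\lambda)},\quad\mathbb P(T>t_2)\le e^{-\Omega(\lambda^{5/4})}.\tag{C.2}$$

Since also $\tau\le\lambda+O(1)$, we have $\tau\sim\lambda$. Lemma 4.3 now gives

$$f_L\le\Phi(t_0)\le\Phi(t_1)\le(1+o(1))f,\qquad\mathbb E[TF(C)]\le(1+o(1))\lambda f.$$

Let $\Gamma'=\Gamma\,\mathbf 1\{t_0<T\le t_2\}$. By (C.2) and Lemma 5.2(4), $\mathbb E[\Gamma-\Gamma']=O(k^{-3}f)$. We may therefore interchange $\Gamma$ and $\Gamma'$ in the estimates below.

**Step 2: the last item is heavy.** For $i\in C\cap H$ and $T\le t_2$, Lemma 4.1 gives

$$\mathbb P(I=i\mid C,T)\le\frac{u_T(1-\delta)}{k\,u_T(1)}\le\frac{e^{\delta t_2}}k=\frac{1+o(1)}k.$$

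By (2.1), every nonnegative function $Z$ of $C$ therefore satisfies

$$k\,\mathbb E[\Gamma'Z;I\in H]\le(1+o(1))\,\mathbb E\big[TZ\,(F(C)-F(C\cap L));\ t_0<T\le t_2\big].\tag{C.3}$$

Subadditivity and independence give

$$\mathbb E[F(A_{t_0});T\le t_0]\le\sum_jF(\{j\})\,x_jt_0\,\mathbb P(|A_{t_0}|\ge k-1)=o(f).$$

Hence $\mathbb E[TF(C\cap L);T>t_0]\ge t_0(f_L-o(f))$. Taking $Z=1$ in (C.3) and dropping the restriction $T\le t_2$ yields

$$k\,\mathbb E[\Gamma;I\in H]\le\lambda\,(f-f_L+o(f)).\tag{C.4}$$

Next take $Z=x(L\setminus C)$, which is at most $Y$ when $T>t_0$. By Harris, the part $T\le t_1$ of the expectation on the right of (C.3) is at most $t_1\mathbb E[YF(A_{t_1})]\le t_1\eta\Phi(t_1)$. By Lemma 4.3(2), the remaining part is at most $t_2\lambda^5\,\mathbb P(T>t_1)(\Phi(t_1)+f)=o(f)$. Since $L\setminus C=L\setminus S$ when $I\in H$, we obtain

$$k\,\mathbb E[\Gamma\,x(L\setminus S);I\in H]\le(1+o(1))\max\{\eta,1\}\lambda f.\tag{C.5}$$

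**Step 3: using the gap.** Let $a$ equal $x$ on $H$ and zero on $L$. By Lemma 5.2(2),

$$\langle g,a\rangle=\mathbb E[\Gamma\,x(L\setminus S);I\in H]-\mathbb E[\Gamma\,x(H\setminus S);I\in L].\tag{C.6}$$

The vector $x-\delta a$ has entries at most $1-\delta$ and sum at least $(1-\delta)m$. So Lemma 5.2(3) gives $-\langle g,a\rangle\le G/\delta$. Combining this with (C.5) and $x(H\setminus S)\ge(1-\delta)M$ gives

$$k\,\mathbb E[\Gamma M;I\in L]\le(1+o(1))\max\{\eta,1\}\lambda f+2kG/\delta.\tag{C.7}$$

**Step 4: small values of $M$ are rare.** Since $|H|\ge m-x(L)$,

$$M=|H|-(k-1)+|S\cap L|\ge\sigma+|S\cap L|-x(L).\tag{C.8}$$

Let $W=|A_{t_0}\cap L|-x(L)$. Then $Y\ge-W$, and $M\ge\sigma+W$ when $T>t_0$.

With $\theta=\sqrt\lambda$ and $t'=t_0-2\theta$,

$$\mathbb Ee^{-\theta W+t'Y}=\prod_{l\in L}\Big(e^{-\theta x_l}+e^{-\theta(1-x_l)}(1-e^{-x_lt_0})\Big)\le1.$$

Indeed, if $x_l\le1/2$, the factor is at most $1-x_l+x_lt_0e^{-\theta/2}\le1$. If $1/2<x_l<1-\delta$, it is at most $e^{-\theta/2}+e^{-1/\lambda}\le1$. It follows that

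$$\mathbb P(W\le0,\ Y\ge v)\le e^{-t'v},\qquad\mathbb P(W\le v)\le e^{\theta v-t'\eta}.\tag{C.9}$$

The second bound uses $\mathbb E[e^{t'Y};W\le v]\ge\mathbb P(W\le v)e^{t'\eta}$, which follows from the Harris and Jensen inequalities.

Considering the first light item to ring gives $\Phi(\lambda^{-5})\ge\frac12\lambda^{-5}\sum_{l\in L}x_lF(\{l\})$. So this sum is $O(\lambda^5f)$. By Lemma 4.1, every event $\mathcal E$ determined by $(S,T)$ then satisfies

$$\mathbb E[\Gamma';I\in L,\mathcal E]\le O(\lambda^7f)\,\mathbb P(\mathcal E,T>t_0).\tag{C.10}$$

**Step 5: the last item is light.** For part 1, (C.7) and $\eta\le\lambda^5$ handle the event $M\ge1$. The event $\{M=0,\ T>t_0\}$ implies $Y\ge-W\ge\sigma$, so its probability is at most $k^{-\sigma+o(1)}$. With (C.10) and (C.4), this proves part 1.

For part 2, in view of (C.4), it suffices to prove

$$k\,\mathbb E[\Gamma';I\in L]\le\lambda\,(f/J+f_L+o(f))+2kG/\delta.\tag{C.11}$$

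Suppose first that $\eta\ge1+\lambda^{-1/4}$. By (C.7), the event $M\ge J\eta$ contributes at most $(1/J+o(1))\lambda f+2kG/\delta$. By (C.9),

$$\mathbb P(M<J\eta,\ T>t_0)\le e^{-\eta(t'-J\theta)}\le k^{-1}e^{-\lambda^{3/4}/2}.$$

By (C.10), this event contributes $o(f)$. So (C.11) holds.

Suppose now that $\eta<1+\lambda^{-1/4}$. By (C.7), the event $M\ge J$ contributes at most $(1/J+o(1))\lambda f+2kG/\delta$. The event $\{M<J,\ x(L\setminus S)\ge5/4,\ T>t_0\}$ implies $W\le0$ and $Y\ge5/4$. Its probability is at most $k^{-5/4+o(1)}$, so it contributes $o(f)$. What remains is

$$\mathcal B=\{M<J,\ x(L\setminus S)<5/4\}.$$

This event can have probability of order $1/k$, which is too large for (C.10). We finish by showing directly that

$$k\,\mathbb E[\Gamma';I\in L,\mathcal B]\le(1+o(1))\lambda f_L.\tag{C.12}$$

**Step 6: the borderline event.** Assume that $\mathcal B$ is nonempty. On it, $J\le r(S)<M+5/4$, so $M=J-1$. By (C.8), $S\cap L$ then has a fixed size $s\le x(L)-1$.

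Let $\mathcal A$ be the family of values of $S\cap L$ on $\mathcal B$. For $A\in\mathcal A$, the number $d(A)=x(L\setminus A)-1$ satisfies

$$s\delta\le\sum_{l\in A}(1-x_l)\le d(A)<1/4.\tag{C.13}$$

Let $p(t)=\mathbb P(|H\setminus A_t|=J-1)$. The heavy and light clocks are independent, and $\mathbb P(A_t\cap L=A)\le e^{-(1+d(A))t}$. Also $F(j\mid S)\le F(j\mid S\cap L)$. Integrating over the time at which $I$ rings gives

$$\mathbb E[\Gamma';I\in L,\mathcal B]\le\Sigma\int_0^\infty te^{-t}p(t)\,dt,\qquad\Sigma:=\sum_{A\in\mathcal A}e^{-d(A)t_0}\sum_{j\in L\setminus A}x_jF(j\mid A).$$

When $i$ heavy items remain, the next of them rings at a rate in $[(1-\delta)i,\,i]$. Conditioning on their order,

$$\int_0^\infty e^{-t}p(t)\,dt\le\frac1{1+(1-\delta)(J-1)}\prod_{i=J}^{|H|}\frac i{i+1}\le\frac{1+o(1)}k.$$

Splitting at $t_1$ gives $\int_0^\infty te^{-t}p(t)\,dt\le(1+o(1))\lambda/k$. So (C.12) reduces to $\Sigma\le(1+o(1))f_L$.

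Define

$$B=\{l\in L:x_l>3/4\},\quad\beta=x(L\setminus B),\quad\Psi=\sum_{j\in L\setminus B}x_jF(j\mid B),\quad q=\int_0^{t_0}e^{-\beta t}dt.$$

Since $|B|\le2\lambda^5$, all of $B$ rings by time $t_0$ with probability $1-o(1)$. Independently, $j$ is the first item of $L\setminus B$ to ring, and does so by $t_0$, with probability $x_jq$. Thus

$$f_L\ge(1-o(1))(F(B)+q\Psi).\tag{C.14}$$

By (C.13), every $A\in\mathcal A$ is contained in $B$ and omits at most one of its items. This leaves two cases.

*Case $|B|=s$.* Here $\mathcal A=\{B\}$ and $\beta=1+d(B)\ge1$. Therefore

$$\Sigma=e^{-d(B)t_0}\Psi\le\Psi/\beta\le(1+o(1))\,q\Psi.$$

*Case $|B|=s+1$.* Each $A\in\mathcal A$ has the form $B-i$, with $d_i:=d(B-i)=x_i+\beta-1$. Monotonicity gives $F(j\mid B-i)\le F(i\mid B-i)+F(j\mid B)$. So the inner sum in $\Sigma$ is at most $(1+d_i)F(i\mid B-i)+\Psi$. Since $(1+d_i)e^{-d_it_0}\le1$, (2.1) gives

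$$\Sigma\le F(B)+\Psi\sum_{i:\,B-i\in\mathcal A}e^{-d_it_0}.$$

We have $\beta=d_i+(1-x_i)<1/2$, so $q\ge3/2$ for large $k$. Fix a lightest item $i_0$ of $B$. For $i\ne i_0$, (C.13) gives $d_i\ge1-x_{i_0}\ge1-x_i$. Hence $d_i\ge\max\{\beta/2,\,s\delta\}$. Using $se^{-s\delta t_0/2}\le1/(\delta t_0)$ and $q\ge(t_0/4)e^{-\beta t_0/4}$, we get

$$\sum_ie^{-d_it_0}\le1+se^{-s\delta t_0/2}e^{-\beta t_0/4}\le1+\frac{4q}{\delta t_0^2}\le q$$

for large $k$, because $\delta t_0^2\to\infty$. Thus $\Sigma\le F(B)+q\Psi$.

In both cases, (C.14) gives $\Sigma\le(1+o(1))f_L$. This proves (C.12), and with it (C.11). ∎

### C.4 Proof of Theorem 6.2

In both regimes, $\omega=(r_*\tau)^{-1/2}=o(1)$. Lemmas 5.2(1) and 4.3(3) give

$$\mathrm{OPT}\le(1+5\omega)f+\Big(1+\frac\sigma k\Big)\frac{k\Lambda}\tau+4G.$$

Substitute Lemma 6.1 or Lemma 6.2. The resulting coefficient of $G$ is $O(k\sqrt\lambda)$. For $\sigma=k^{2/3}$ we have $r_*\ge k^{2/3}$, so Lemma 6.1 applies, and $\omega$, $\lambda/\sqrt{r_*}$ and $\sigma/k$ are all $O(k^{-1/3}\lambda)$. ∎

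### C.5 Proof of Theorem 6.3

The lower bounds follow from Theorem 6.2 with $G=0$. In part 3, apply it for every fixed $J$. We now give the matching examples.

**Part 1.** Let $F$ be additive. Take $k-1$ items of weight 1 and value 0, one item $z$ of weight $\sigma$ and value 1, and $k$ items of weight 0 and value $\nu=k^{-\sigma}/3$. Then $f=1$, and $g$ vanishes on the support of $x$. Off the support, $g_j=\nu\tau-\mathbb E[T;I=z]$.

We have $\mathbb P(I=z)=\prod_{i=1}^{k-1}i/(i+\sigma)\ge(ek)^{-\sigma}>\nu$. Also $\mathbb E[T\mid I=z]\ge\tau$, because drawing $z$ last minimizes the remaining rate at every step. So $g_j<0$ off the support, and $x$ is stationary. Its ratio is at most $1/(k\nu)=3k^{\sigma-1}$.

**Part 2.** Let $J=\lfloor\sigma\rfloor$ and fix $\eta\in(\sigma-J,1)$. The ground set has three classes:

- $H$ has $h=k-1+J$ items, each of weight $\xi=(m-\eta)/h\in(1-1/h,1)$.
- $L$ has $k^2$ items, each of weight $\eta/k^2$.
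- $Q$ has $k$ items of weight 0.

Define a coverage function with parameters $\beta,\nu\ge0$. One point of value 1 is covered by every item of $L$. For each $(i,j)\in H\times Q$, a point of value $\beta/k$ is covered by $i$ and by $j$. Each $j\in Q$ also covers a private point of value $\nu$.

The set $S$ avoids $Q$, and $M=|H\setminus S|=J+|S\cap L|$. The marginal value of an item outside $S$ is $\beta$ in $H$, $\mathbf 1\{S\cap L=\emptyset\}$ in $L$, and $\nu+\beta M/k$ in $Q$.

Put $\Lambda_L=\mathbb E[T;I\in L,S\cap L=\emptyset]$, so that $\Lambda=\beta\,\mathbb E[T;I\in H]+\Lambda_L$. Choose $\beta$, and then $\nu$, by

$$\beta\,\mathbb E[T\,x(L\setminus S);I\in H]=J\xi\Lambda_L,\qquad\nu\tau+\frac\beta k\mathbb E[TM]=\Lambda.\tag{C.15}$$

By the identity (C.6) and symmetry, the first equation gives $g=0$ on $H$. Then $\langle g,x\rangle=0$ gives $g=0$ on $L$. The second equation gives $g=0$ on $Q$. So $x$ is stationary.

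Here $r_*\le J+1$, so (C.2) shows that $t_0<T\le t_1$ with probability $1-o(1)$. For $t\in\{t_0,t_1\}$, the count $|A_t\cap L|$ is binomial with mean $\sim\eta\lambda$. Hence $M/(\eta\lambda)\to1$ in probability, and $\mathbb P(I\in L)\to0$. Since $\mathbb ET^2=O(\tau^2)$ and $M/k$ is bounded, Cauchy–Schwarz gives

$$\mathbb E[T;I\in H]\sim\tau,\qquad\mathbb E[TM]=o(k\tau).$$

Also $\eta(1-1/k)\le x(L\setminus S)\le\eta$. So (C.15) yields

$$\Lambda_L\sim\frac\eta J\beta\tau,\qquad\nu\sim\Big(1+\frac\eta J\Big)\beta.$$

In particular, $\nu>0$ for large $k$.

The mean of $T$ given the order of the draws is at least $1/2$. Therefore

$$\Lambda_L\ge\frac{\eta}{2(J+1)}\prod_{i=J+1}^h\frac{i\xi}{i\xi+\eta}\ge k^{-\eta-o(1)}.$$

Since $\eta<1$, it follows that $k\beta\to\infty$. Finally, $f\le1+k\beta$ and $F(Q)=k\nu+h\beta$. Hence $\limsup_k\alpha_k(\sigma)\le1/(2+\eta/J)$. Let $\eta\uparrow1$.

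**Part 3.** Use the same construction with $L=\emptyset$, $h=\lceil m\rceil$, $\xi=m/h$ and $\beta=1$. Then $M=h-k+1\le k$ is constant, and $\nu=1-M/k$ makes $g=0$. Here $f=k$ and $F(Q)=k\nu+h=2k-1$. ∎

## D Proofs of Section 7

**Proof of Theorem 7.1.** Let $\rho=2nV$. For $x\in\mathcal X$ define

$$\hat f(x)=\max_{y\in\mathcal X}\{f(y)-\rho\|y-x\|^2\}\in[0,1],$$

and let $\hat x$ be the maximizer. Then $f(\hat x)-f(x)\ge\rho\|\hat x-x\|^2$. The Hessian bound of Lemma 5.1 gives $\langle\nabla f(x),\hat x-x\rangle\ge\frac\rho2\|\hat x-x\|^2$.

Projection onto $\mathcal X$ is nonexpansive, so

$$\mathbb E[\hat f(x^{s+1})\mid x^s]\ge f(\hat x^s)-\rho\,\mathbb E\big[\|\hat x^s-x^s-\gamma\hat g\|^2\mid x^s\big]\ge\hat f(x^s)+\rho^2\gamma\|\hat x^s-x^s\|^2-\rho\gamma^2n^2V.$$

Summing over $s$ shows that $D=\rho\|\hat x^R-x^R\|$ satisfies

$$\mathbb ED^2\le\frac1{\gamma N}+\rho\gamma n^2V=2V\sqrt{2n^3/N}.$$

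The diameter of $\mathcal X$ is at most $\sqrt{2m}$. The optimality condition for $\hat x^R$ therefore gives $G(\hat x^R)\le2\sqrt{2m}\,D$. The gradient bound of Lemma 5.1 gives $f(x^R)\ge f(\hat x^R)-D$. Applying Theorem 6.2 at $\hat x^R$,

$$f(x^R)\ge\mathrm{OPT}/\kappa-O(k^{3/2}\lambda)\,D.$$

Take expectations and use $\mathbb ED=O(\lambda(n^3/N)^{1/4})$. ∎
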